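# The Cost of an Unknown Eigenbasis: A Sharp Transfer Theorem for Quantum Property Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest possible ratio between the sample complexity of a unitarily invariant problem about a $d$-dimensional quantum state and that of the same problem about a classical distribution. The ratio is $\Theta(d/\log d)$. In fact, $O(nd/\log d)$ samples of any state suffice to simulate, in total variation distance, the entire sorted histogram of $n$ classical samples from its spectrum. This is optimal for every $n\ge d\log d$. If a few known symbols may be added to the distribution, $O(n^2/\log^2 n)$ samples suffice for $n\ge d/\log^2d$.

Thus every classical estimator or tester for a symmetric problem becomes a quantum one, as a black box. For $\varepsilon\ge d^{-1/2}$, the recent optimal bounds for von Neumann entropy and spectrum estimation follow from their classical counterparts, with all logarithmic factors. We also obtain tight bounds for Tsallis entropy of order below one and for rank estimation.

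## 1 Introduction

A unitarily invariant property of a state $\rho$ is a symmetric property of its spectrum $p$. If the eigenbasis were known, each sample of $\rho$ would give one sample from $p$. How many more samples are needed because the eigenbasis is unknown? This question has been studied one problem at a time, beginning with mixedness and rank testing [OW21].

Wang [Wan26] recently derived lower bounds for many such problems from one master theorem. Two of them have since been matched up to constants: von Neumann entropy estimation [CGW26] and spectrum estimation [BST26]. For moderate $\varepsilon$, the corresponding classical complexities are $n=d/(\varepsilon\log d)$ and $n=d/(\varepsilon^2\log d)$. Written in terms of $n$, the two quantum bounds are the same expression:
$$\frac{n}{\log d}\,\min\Big\{d,\ \frac{n}{\log d}\Big\}.\tag{1}$$
We show that (1) comes from a comparison between the quantum and classical experiments themselves, with no reference to the quantity being estimated.

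**Roadmap for readers.** Sections 1.1–1.4 give the results, applications, techniques and related work. Section 3 contains the quantum part of the proof and Section 4 the classical part. Section 5 combines them, and Section 6 proves the applications.

### 1.1 Transfer theorem

The *sorted histogram* of a sample is the multiset of its nonzero symbol counts. Write $\mathrm{Hist}_n(p)$ for its law under $n$ independent draws from $p$.

**Theorem 1.1 (Transfer theorem).** *There is an absolute constant $C$ with the following property. For all $d\ge2$, $n\ge1$ and $0<\eta\le1/2$, there is an algorithm that uses*
$$C\Big(n+\log\frac1\eta\Big)\Big(\frac d{\log d}+\eta^{-C}\Big)$$
*samples of an unknown $d$-dimensional state with spectrum $p$, and whose output law is within total variation distance $\eta$ of $\mathrm{Hist}_n(p)$.*

*Conversely, for $\eta=1/10$, large $d$ and every $n\ge d\log d$, any such algorithm needs $\Omega(nd/\log d)$ samples.*

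Consider a symmetric promise problem, or the estimation of a real symmetric function to a given accuracy. Let $\mathsf S_c$ and $\mathsf S_q$ be its classical and quantum sample complexities at success probability $2/3$.

**Corollary 1.2.** *Every such problem satisfies*
$$\mathsf S_c\le \mathsf S_q\le O(d/\log d)\cdot\mathsf S_c,$$
*and the factor $d/\log d$ is optimal. Under the promise $\operatorname{rank}\rho\le r$, with $r\geq 2$, one may replace $d$ by $r$.*

The problem need not be additive or continuous, and its accuracy is unrestricted.

The second term of (1) appears when the distribution may be padded with known symbols. Padding is harmless for entropy, support size and the sorted distribution, because its effect can be subtracted.

**Theorem 1.3 (Transfer with padding).** *Let $d$ be large and $n\ge d/\log^2d$. There are $k=\Theta(n/\log^2n)$ and $\kappa=\Theta(1/\log n)$, depending only on $n$, such that $O(n^2/\log^2n)$ samples of $\rho$ suffice to simulate $\mathrm{Hist}_n(p^+)$ within total variation distance $d^{-\Omega(1)}$. Here*
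$$p^+=\big((1-\kappa)p,\ \underbrace{\kappa/k,\dots,\kappa/k}_{k}\big).$$

The only measurement used is weak Schur sampling. The postprocessing is an exhaustive search, and we make no claim about its running time.

### 1.2 Applications

Each upper bound below is obtained by inserting a published classical bound into Theorem 1.1 or 1.3. Each lower bound comes from the framework of [Wan26].

**Theorem 1.4.** *For large $d$ and $d^{-c}\le\varepsilon\le\varepsilon_0$, the last column gives the quantum sample complexity up to constants. In the first three rows $c=1/2$. In the last row $c>0$ is a small absolute constant.*

| Problem | Classical | Quantum |
|---|---|---|
| Von Neumann entropy | $\frac{d}{\varepsilon\log d}$ | $\frac{d^2}{\varepsilon\log^2d\,\max\{1,\varepsilon\log^2d\}}$ |
| Spectrum, in total variation | $\frac{d}{\varepsilon^2\log d}$ | $\frac{d^2}{\varepsilon^2\log^2d\,\max\{1,\varepsilon^2\log^2d\}}$ |
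| Tsallis entropy, fixed $0<\alpha<1$ | $\frac{d^{1/\alpha}}{\varepsilon^{1/\alpha}\log d}$ | $\frac{d^{1+1/\alpha}}{\varepsilon^{1/\alpha}\log^2d}$ |
| Rank to within $\varepsilon d$, nonzero eigenvalues $\ge1/d$ | $\frac{d\log^2(1/\varepsilon)}{\log d}$ | $\frac{d^2\log^4(1/\varepsilon)}{\log^4d}$ |

The first two rows recover [CGW26] and [BST26] in this range; those papers also cover smaller $\varepsilon$. The third improves the upper bound of [CW26] by a factor $\log^2d$. We know of no earlier tight bound for the fourth.

### 1.3 Techniques

We spend $L\approx d/\log d$ quantum samples per classical sample.

**Step 1: A local law for weak Schur sampling.** We couple the observed Young diagram with the histogram $h$ that a measurement in the eigenbasis would have produced. In the coordinates $\theta_i=\sqrt{h_i/L}$, the classical noise to be simulated has constant size. We estimate the harmonic extension of the counting function of $\theta$ outside a *noise region* of the upper half-plane. A cluster of $m$ eigenvalues creates a noise region of height about $\sqrt{m/L}$, which is at most a small multiple of $\sqrt{\log d}$.

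**Step 2: Stability of sorted histograms.** Two vectors consistent with these estimates can differ greatly under the noise region. However, a tall noise region requires a large cluster. In a sorted histogram, a large cluster hides changes within distance of order $\sqrt{\log d}$ from it. The agreement of these two scales gains the factor $\log d$. We prove stability by differentiating along a path between the two counting functions.

**Step 3: Resampling.** The algorithm picks any vector consistent with the estimates and samples from it.

### 1.4 Related work

O'Donnell and Wright [OW17] estimate the spectrum to expected $\chi^2$-error $d^2/N$ from $N$ samples. This gives a transfer theorem with overhead $O(d^2)$. The first spectrum estimator with $o(d^2)$ samples is in [PSTW26].

The closest works are [CGW26, BST26]. They bound the variance of polynomial spectral statistics through the quantum Hoeffding decomposition of [GB10]. Our Lemma 2.2 is a Poissonized form of their calculation, with the first-order term subtracted.

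On the classical side, sorted histograms are compared through moments or central limit theorems in [Val11, VV11]. Local moment matching is due to [HJW18], and permutation mixtures are compared with product laws in [HN24]. Lemma 2.1 is a standard shuffling calculation of the kind used in sample amplification [AGH+24]. The use of local laws, and the Helffer–Sjöstrand method behind (13), come from random matrix theory [EY17].

## 2 Preliminaries

### 2.1 Parameters

Logarithms are natural, and $\lesssim$ hides absolute constants. In Sections 2–4, $L$ is a sufficiently large integer and
$$\ell=\log L,\quad w=L^{-1/1000},\quad R=\frac{\sqrt\ell}{1000},\quad \Lambda=w^{-1/10},\quad b_*=10^{-7},\quad\gamma=10^{-18}.$$
We assume $d\le L/w$. A threshold $\tau$ equals $w$ in the *plain setting* and $R^2/4$ in the *padded setting*.

### 2.2 Sorted histograms

Let $\mathcal A$ be the complex $\ell^1$ space on finite multisets of positive integers, with norm $\|\cdot\|$. Convolution under multiset union makes it a commutative Banach algebra. We regard a summable sequence $b=(b_y)_{y\ge0}$ as an element of $\mathcal A$, identifying $0$ with the empty multiset and $y\ge1$ with $\{y\}$.

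For $\zeta\in\mathbb C$, put $a(\zeta)_y=e^{-\zeta^2}\zeta^{2y}/y!$, and write $\dot a$ for the derivative in $\zeta$. For $\theta\in[0,\infty)^d$, the product
$$P_\theta=\prod_i a(\theta_i)$$
is the law of the sorted histogram of independent $\mathrm{Poi}(\theta_i^2)$ counts.

For a positive probability vector $q$, let $\|b\|_q^2=\sum_y|b_y|^2/q_y$. This is convex in each of $b$ and $q$, so upper bounds pass to mixtures. If $\sum_y b_y=1$, then $\|b-q\|_q^2=\|b\|_q^2-1$. Summing the exponential series gives
$$\|a(\zeta)\|_{a(t)}^2=e^{\delta_t(\zeta)^2},\qquad \delta_t(\zeta):=\frac{|\zeta^2-t^2|}{t}\qquad(t>0).\tag{2}$$

**Lemma 2.1 (Hiding).** *Let $q_0,\dots,q_m$ be positive probability vectors and let $\sum_yb_y=0$. Then $bq_1\cdots q_m$ is the image under sorting of $H\cdot(q_0\otimes\dots\otimes q_m)$, for a function $H$ with*
$$\mathbb EH=0,\qquad\|H\|_2\le\frac{\max_k\|b\|_{q_k}\cdot\max_k\|q_k\|_{q_0}}{\sqrt{\max\{m,1\}}}.$$
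*In particular, $\|bq_1\cdots q_m\|$ obeys the same bound.*

*Proof.* For $m=0$ take $H=b/q_0$. Otherwise take
$$H=\frac1m\sum_{k=1}^m\frac{b}{q_k}(Y_k)\,\frac{q_k}{q_0}(Y_0).$$
Each summand has the required image. The summands are centered and orthogonal. ∎

### 2.3 Weak Schur sampling

Let $n>0$, $x=np$ and $X=n\rho$. Perform weak Schur sampling on $N\sim\mathrm{Poi}(Ln)$ samples of $\rho$, obtaining $\lambda\vdash N$. This measurement commutes with that of the histogram $h$ in an eigenbasis. Hence $(\lambda,h)$ has a joint law, under which the $h_i\sim\mathrm{Poi}(Lx_i)$ are independent. The algorithm sees only $\lambda$.

Let $f(t)=\sum_{k\ge1}f_kt^k$ be entire, of exponential type, with real coefficients. Define
$$\hat f(\lambda)=\sum_{k=1}^Nf_k\,\frac{N!}{(N-k)!\,L^k}\cdot\frac{\chi_\lambda(k\text{-cycle})}{\dim\lambda}.$$
For $\mathbf i\in[d]^j$, let $s(\mathbf i)$ be the number of permutations of $[j]$ that fix $\mathbf i$. Let $f'[x_{\mathbf i}]$ be the divided difference of $f'$ at $x_{i_1},\dots,x_{i_j}$.

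**Lemma 2.2.** *The remainder $\mathcal R_f=\hat f(\lambda)-\sum_i\big(f(x_i)+f'(x_i)(h_i/L-x_i)\big)$ satisfies*
$$\mathbb E\mathcal R_f^2\le\sum_{j\ge2}\frac1j\sum_{\mathbf i\in[d]^j}s(\mathbf i)\,f'[x_{\mathbf i}]^2\prod_{a=1}^j\frac{x_{i_a}}L.\tag{3}$$

*Proof.* Let $A$ be a permutation-invariant operator on $k$ registers. Let $\Gamma(A)$ be $L^{-k}$ times the sum of $A$ over all ordered $k$-tuples of distinct samples. Let $A_{(j)}$ be the contraction of $k-j$ registers of $A$ with $X$. For such an operator $A'$ on $m$ registers, grouping pairs of tuples by their overlap gives
$$\mathbb E[\Gamma(A)\Gamma(A')]=\sum_j\binom kj\binom mj\frac{j!}{L^j}\operatorname{tr}\big(X^{\otimes j}A_{(j)}A'_{(j)}\big).$$

The statistic $\hat f$ is the value of $\sum_kf_k\Gamma(C_k)$, where $C_k$ is the average of all $k$-cycles. Delete $k-j$ fixed labels from a uniform $k$-cycle. This leaves a uniform $j$-cycle and an independent vector of gap lengths, uniform among $\binom{k-1}{j-1}$ possibilities. As in [CGW26, Lemma 4.2], it follows for $j\ge1$ that
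$$\sum_kf_k\binom kj(C_k)_{(j)}=\frac1j\operatorname{diag}\big(f'[x_{\mathbf i}]\big)\,C_j .$$
Exponential type makes all the resulting series absolutely convergent.

Subtracting the mean removes the term $j=0$ of $\mathbb E\hat f^2$. The term $j=1$ is $\sum_ix_if'(x_i)^2/L$. It equals both the variance of $\Gamma(f'(X))=\sum_if'(x_i)h_i/L$ and the covariance of that statistic with $\hat f$, so it also cancels. For $j\ge2$, use $\langle\mathbf i|C_j^2|\mathbf i\rangle\le s(\mathbf i)/(j-1)!$. ∎

We have $s(\mathbf i)=\prod_a(1+\#\{a'<a:i_{a'}=i_a\})$. Summing from the last index therefore gives, for nonnegative vectors $\alpha,\beta$,
$$\sum_{\mathbf i}s(\mathbf i)\,\alpha_{i_1}\beta_{i_2}\cdots\beta_{i_j}\le\|\alpha\|_1\prod_{a=1}^{j-1}\big(\|\beta\|_1+a\|\beta\|_\infty\big).\tag{4}$$

## 3 A Local Law for Weak Schur Sampling

Write $\zeta=u+iv$ with $u\ge0$, $v>0$, and put $z=\zeta^2$. For $t\ge0$ we have $|\zeta+t|\ge\max\{t,u,|\zeta-t|\}$. Hence
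$$\frac t{|z-t^2|}\le\frac1{|\zeta-t|},\qquad\frac{\operatorname{Im}z}{|z-t^2|}\le\frac{2v}{|\zeta-t|}.\tag{5}$$

For $\theta\in[0,\infty)^d$, let $F_\theta(t)=\#\{i:\theta_i>t\}$ for $t>0$, extended as an odd function. Put $\phi_z(t)=\int_0^t\operatorname{Im}\frac1{s-z}\,ds$. Our target is
$$U_\theta(\zeta)=\sum_i\phi_z(\theta_i^2)=\int_{\mathbb R}\frac{v\,F_\theta(t)}{(t-u)^2+v^2}\,dt.$$
To estimate it, set
$$y=\Big\lceil\frac{1000\,\ell|z|}{v^2}\Big\rceil,\quad K=\frac y{|z|},\quad g(t)=(t/z)^ye^{-K(t-z)},\quad f(t)=\int_0^t\operatorname{Im}\frac{1-g(s)}{s-z}\,ds.$$
Since $g(z)=1$, the function $f$ extends from the real line to a function of the kind in Section 2.3. Define $\widehat U(\zeta)=\hat f(\lambda)$.

The error is measured using $\mu_\theta=L^{-1}\sum_i\theta_i^2\,\mathrm{Dirac}_{\theta_i}+\gamma\tau\ell\,\mathrm{Dirac}_0$ and
$$B_\theta(\zeta)=\int\frac{d\mu_\theta(t)}{|z-t^2|^2},\qquad W_\theta(\zeta)=L^{-10}+\int\frac{v^2}{|\zeta-t|^2}\cdot\frac{d\mu_\theta(t)}{|z-t^2|^2}.$$
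Extend $U_\theta,\widehat U$ oddly in $u$, and $B_\theta,W_\theta$ evenly. The function $B_\theta$ decreases with $v$. Let
$$\mathcal G_\theta=\{\zeta:\ \ell/\sqrt L\le v\le\ell,\ \ B_\theta(\zeta)\le b_*\}.$$

**Definition 3.1.** A vector $\theta$ is *consistent* with $\lambda$ if:

1. $\sum_i\min\{\theta_i^2/\tau,1\}\le2\gamma L\ell$;
2. in the padded setting, at least $L$ coordinates are within $w$ of $\sqrt\tau$;
3. $\iint_S(\widehat U-U_\theta)^2/W_\theta\le\Lambda$ for every measurable $S\subseteq\mathcal G_\theta$ of area at most $L^2$.

**Theorem 3.2 (Local law).** *Suppose that*
$$\sum_i\min\{x_i/\tau,1\}\le\gamma L\ell.\tag{6}$$
*In the padded setting, suppose also that at least $L$ of the $x_i$ equal $\tau$. Then $\theta=\sqrt{h/L}$ is consistent with $\lambda$ with probability at least $1-w^{1/20}$.*

*Proof.* **Step 1: The histogram.** Condition 1 fails with probability at most $1/(\gamma L\ell)$, by Jensen's and Chebyshev's inequalities. The Poisson Chernoff bound gives $\Pr[|\sqrt{h_i}-\sqrt{Lx_i}|\ge s]\le2e^{-s^2}$. So we may assume Condition 1 and
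$$|\theta_i-\sqrt{x_i}|\le2\sqrt{\ell/L}\quad\text{for all }i.\tag{7}$$
This implies Condition 2. The bound in (7) is $o(v)$ throughout the strip $\ell/\sqrt L\le v\le\ell$, in which we work from now on.

Let $B^x,W^x$ be defined like $B_{\sqrt x},W_{\sqrt x}$, but without the extra atom at zero. Then $B^x\le5B_\theta$ and $W^x\le5W_\theta$. Indeed, coordinates with $\sqrt{x_i}\ge4\sqrt{\ell/L}$ have $x_i\le4\theta_i^2$, and by (6) the others are covered by the atom of $\mu_\theta$.

For both $B=B^x$ and $B=B_\theta$, integration over the strip gives
$$\iint\min\{B,1\}\lesssim\ell^2.\tag{8}$$
To see this, note that there are $O(L\ell)$ coordinates above $\sqrt\tau$, and each contributes $O(\ell/L)$ by (5). The rest of $B$ is $O(\tau\ell/|\zeta|^4)$ outside the disc $|\zeta|\le2\sqrt\tau$.

**Step 2: Bounds on $g$.** Note that $1000\ell\le Kv^2\le1001\ell$. Let $t\ge0$ and $\operatorname{Re}\xi\ge0$. Using $\log s\le s-1$, and then $|\zeta-t|\le\sqrt2v+\big||\zeta|-|\xi|\big|+|\xi-t|$, we get
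$$\frac{\log|g(\xi^2)|}K\le2(\operatorname{Im}\xi)^2-(|\xi|-|\zeta|)^2-2v^2\le3|\xi-t|^2-\frac{|\zeta-t|^2}4.\tag{9}$$
Also $|\xi^2-t^2|$ lies between one and three times $|\xi-t|\max\{|\xi-t|,t\}$, and likewise for $\zeta$. This has two consequences.

- If $|\xi^2-t^2|\le|z-t^2|/100$, then $|\xi-t|^2\le0.03|\zeta-t|^2$, so $|g(\xi^2)|\le L^{-160}$.
- If $|\xi^2-t^2|\le6t\sqrt{j/L}$, then $|g(\xi^2)|\le e^{108Kj/L}\le1.01^j$.

**Step 3: Variance.** We claim that
$$\mathbb E\mathcal R_f^2\lesssim B^xW^x\qquad\text{wherever }B^x\le5b_*.\tag{10}$$
Fix $j\ge2$ and put
$$r_i=\max\big\{|z-x_i|/300,\ 2\sqrt{jx_i/L}\big\},\qquad\beta_i=\frac{x_i}{Lr_i^2}.$$
Then $\|\beta\|_1\le300^2B^x\le1/4$ and $j\|\beta\|_\infty\le1/4$.

Let $D_i$ be the closed disc of radius $r_i$ about $x_i$. For $\psi$ holomorphic near $\bigcup_aD_{i_a}$, Cauchy's formula on the boundary of this union gives
$$|\psi[x_{\mathbf i}]|\le\Big(\sum_ar_{i_a}\max_{D_{i_a}}|\psi|\Big)\prod_ar_{i_a}^{-1}.$$

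Take $\psi(t)=(1-g(t))/(t-z)$. One of the circles of radii $r_i$ and $3r_i$ about $x_i$ has distance at least $r_i$ from $z$. The maximum principle and Step 2 therefore give $r_i\max_{D_i}|\psi|\le2\cdot1.01^j$. By (4), the $j$-th term of (3) is $O(j\,0.52^jB^x)$. So the terms with $j>100\ell$ sum to at most $L^{-10}B^x$.

For $j\le100\ell$, (5) shows that $r_i=|z-x_i|/300$. Split $\psi$ into $1/(t-z)$ and $-g(t)/(t-z)$. By Step 2, the second part has divided difference at most $jL^{-160}\prod_ar_{i_a}^{-1}$. It contributes $O(L^{-10}B^x)$ in total. For the first part, (5) gives
$$\Big|\operatorname{Im}\prod_a\frac1{x_{i_a}-z}\Big|^2\le\Big(\prod_a\frac1{|x_{i_a}-z|^2}\Big)\cdot4j\sum_a\frac{v^2}{|\zeta-\sqrt{x_{i_a}}|^2}.$$
Apply (4), placing the extra weight in $\alpha$, so that $\|\alpha\|_1\le W^x$. The first factor of the product in (4) is $O(B^x)$ and the others are at most $1/2$. The contribution is $O(j2^{-j}B^xW^x)$, which proves (10).

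**Step 4: Conclusion.** Write $\widehat U-U_\theta=\mathcal R_f+\mathcal R_1-\mathcal R_2$, where
$$\mathcal R_1=\sum_i\big((f-\phi_z)(x_i)+(f-\phi_z)'(x_i)(\theta_i^2-x_i)\big),$$
$$\mathcal R_2=\sum_i\big(\phi_z(\theta_i^2)-\phi_z(x_i)-\phi_z'(x_i)(\theta_i^2-x_i)\big).$$
By (9), $|g(t^2)|\le L^{-250}e^{-K(t-u)^2/4}$ for $t\ge0$. With (5) and (7), this gives $|\mathcal R_1|\le L^{-200}$.

Next, $|\phi_z''(t^2)|\le4v/(|\zeta-t||z-t^2|^2)$ and $(\theta_i^2-x_i)^2\le8\ell(\theta_i^2+x_i)/L$. Taylor's theorem and Cauchy–Schwarz give $\mathcal R_2^2\lesssim\ell^2B_\theta W_\theta$. By (8), the integral in Condition 3 is
$$O(\ell^4)+O\Big(\iint_{B^x\le5b_*}\mathcal R_f^2/W^x\Big),$$
uniformly in $S$. The last integral is over a deterministic set, and its expectation is $O(\ell^2)$ by (8) and (10). Markov's inequality finishes the proof. ∎

## 4 Stability of Sorted Histograms

**Theorem 4.1.** *If $\theta^0$ and $\theta^1$ are consistent with the same $\lambda$, then $\|P_{\theta^0}-P_{\theta^1}\|\le w^{1/40}$.*

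Sort both vectors decreasingly, and use subscripts $0,1$ for their associated objects. Put
$$J=F_1-F_0,\quad U=U_1-U_0,\quad W=W_0+W_1,\quad\mathcal G=\mathcal G_0\cap\mathcal G_1.$$
Then $U$ is harmonic, $|U|\le\pi d$, and $W\le1$ on $\mathcal G$. For $S\subseteq\mathcal G$ of area at most $L^2$,
$$\mathcal E(S):=\iint_S\frac{U^2}W\le4\Lambda,\qquad\iint_S|U|\le\Big(\mathcal E(S)\iint_SW\Big)^{1/2}.\tag{11}$$

### 4.1 The noise region

We first show that $\theta^0$ alone controls both noise regions.

**Lemma 4.2.** *If $w^{10}\le v\le\ell/2$ and $B_0(\zeta)\le b_*/100$, then $B_1(\zeta)\le b_*/50$.*

*Proof.* Since $\phi_z(t)$ depends only on $t/z$,
$$B_1-B_0=-\frac{u\,\partial_uU+v\,\partial_vU}{4Luv}.$$
Suppose $B_0,B_1\le b_*/16$ at a point of height $v\in[w^{10},\ell/2]$. Then the disc of radius $v/2$ about that point lies in $\mathcal G$. Interior estimates for harmonic functions and (11) give
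$$|B_1-B_0|\lesssim\frac{\sqrt\Lambda}{Lv^3}=o(1)$$
at that point. For $|u|\le v/10$, we bound $\partial_vU/u$ here by $\sup|\partial_u\partial_vU|$, using that $U$ is odd in $u$.

At height $\ell/2$, both $B_0$ and $B_1$ are $o(1)$ by Condition 1. Descend vertically to $\zeta$. Throughout the descent $B_0\le b_*/100$, so $B_1$ never takes a value in $(b_*/50,b_*/16]$. The lemma follows by continuity. ∎

Call $c\in\{\sqrt\tau,\sqrt\tau+w,\sqrt\tau+2w,\dots\}$ *heavy* if $\theta^0$ has at least $Lw^{21}$ coordinates in $[c-w,c+w]$. There are $O(\ell w^{-21})$ heavy points. With $\delta_c$ as in (2), define the heavy and edge distances
$$\delta_{\rm h}=\min_{c\text{ heavy}}\delta_c,\qquad\delta_{\rm e}=\delta_{\sqrt\tau},$$
where an empty minimum is $\infty$. Both increase with $|v|$. After truncation at $100R$ both are $w^{-1/3}$-Lipschitz, because $|\nabla\delta_c|\le2+20\sqrt{R/c}$ wherever $\delta_c\le100R$.

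**Lemma 4.3.** *If $w^{10}\le v\le\ell/2$ and $\delta_{\rm h}(\zeta),\delta_{\rm e}(\zeta)\ge R$, then $B_0(\zeta),B_1(\zeta)\le b_*/50$.*

*Proof.* Split $B_0$ into three parts.

- At most $4\gamma L\ell$ coordinates lie within $w$ of a heavy point. Each contributes at most $16/(LR^2)$.
- We have $\mu_0([0,\sqrt\tau])\le3\gamma\tau\ell$, and $|z-t^2|\ge R\sqrt\tau/2$ on this interval.
- Any interval of length $w$ contains $O(Lw^{21})$ of the remaining coordinates. By (5), they contribute $O(w)$ altogether.

Thus $B_0\le76\gamma\ell/R^2+O(w)\le b_*/100$. Now apply Lemma 4.2. ∎

Call $u>0$ *light* if $\delta_{\rm h}(u),\delta_{\rm e}(u)\ge2R$. Every light point satisfies $u^2\ge\tau+2R\sqrt\tau$, so $u\ge\max\{w^{1/4},2\sqrt\tau\}$.

### 4.2 Testing the difference of counting functions

Let $\Psi$ be smooth, compactly supported and odd in $v$. Green's formula gives
$$\int_{\mathbb R}J(u)\,\partial_v\Psi(u,0)\,du=-\frac1\pi\iint_{v>0}U\,\Delta\Psi.\tag{12}$$
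Say that a real function $\phi$ is *smooth at scale $r$* if $|\phi^{(k)}|\le C_kr^{-k}$ for all $k\ge0$, with absolute constants $C_k$. Put
$$\mathsf T_\phi(u,v)=\sum_{k<10^5}(-1)^k\frac{v^{2k+1}}{(2k+1)!}\,\phi^{(2k)}(u).$$
Fix a smooth even cutoff $\omega$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.

Suppose $\phi$ is smooth at scale $r$ and supported in an interval $I$ of length at most $1$. For $s\le w^{1/4}r$, apply (12) to $\Psi=\omega(v/s)\mathsf T_\phi$. Below height $s$ the Laplacian telescopes to a single term, whose absolute integral is $O(L^{-50})$. Between heights $s$ and $2s$ it is $O(1/s)$. Hence
$$\Big|\int J\phi\Big|\lesssim\frac1s\iint_{I\times[s,2s]}|U|+L^{-10}.\tag{13}$$

Let $m_u=\#\{i:|\theta_i^0-u|\le5w\}$, and let $\mathcal U$ be the set of light $u\in w\mathbb Z$ with $m_u\ge1$. Condition 1 gives $\sum_{u\in\mathcal U}m_u\lesssim L\ell$.

**Lemma 4.4 (Light points).**

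*(a) If the segment between $\theta_i^0$ and $\theta_i^1$ comes within $90w$ of a light point, its length is less than $w$.*

*(b) If each $\phi_u$ is smooth at scale $w$ and supported in $[u-w,u+w]$, then $\sum_{u\in\mathcal U}|\int J\phi_u|^2\lesssim w^3\Lambda$.*

*(c) $\sum_{u\in\mathcal U}m_u^{-2}\big(\int_{u-w}^{u+w}|J|\big)^2\lesssim\ell/w$.*

*Proof.* Let $u$ be light. Lemma 4.3 applies at heights from $w^{10}$ to $\ell/2$ over $[u-200w,u+200w]$. At height $w^{10}$ it shows that each subinterval of length $w^{10}$ contains $O(Lw^{20})$ coordinates of either vector.

Consider $\zeta$ with $|\operatorname{Re}\zeta-u|\le100w$ and $w^4\le v\le2w^4$. Coordinates within $w$ of $\operatorname{Re}\zeta$ contribute $O(w^{10}/v)$ to $W$. The rest contribute at most $(v/w)^2(B_0+B_1)$. So
$$W(\zeta)\lesssim w^6.\tag{14}$$
Let $\phi$ be smooth at scale $w$ and supported in $I\subseteq[u-100w,u+100w]$. Then (11), (13) and (14) give
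$$\Big|\int J\phi\Big|\lesssim w^{3/2}\,\mathcal E(I\times[w^4,2w^4])^{1/2}+L^{-10}.$$
Summing over rectangles with bounded overlap proves (b).

Between $\theta^0_i$ and $\theta^1_i$, the function $J$ has constant sign and $|J|\ge1$. If (a) failed, a nonnegative bump would give $|\int J\phi|\gtrsim w$. This contradicts the last display.

For (c), write $m=m_u\lesssim Lw^{11}$ and set
$$r=\sqrt{m/(wL)}\lesssim w^5,\qquad s=w^{1/4}r,\qquad S_u=[u-2w,u+2w]\times[s,2s].$$
By (a), each vector has at most $m$ coordinates within $4w$ of $u$. On $S_u$ these contribute at most $m/(Ls^2)=\sqrt w$ to its function $B$. The rest contribute at most twice what they do at height $w^{10}$. Thus $S_u\subseteq\mathcal G$. The same split gives
$$\iint_{S_u}W\lesssim m/L+s^3/w+L^{-10}\lesssim s^2.$$

Let $k_r$ be an even mollifier of radius $r$, and let $I=[u-w,u+w]$. The variation of $J$ on $[u-2w,u+2w]$ is at most $2m$, so $\int_I|J-J*k_r|\le2rm$. Also $\int_I|J*k_r|=\int J\phi$ for $\phi=k_r*(\mathbf 1_I\operatorname{sgn}(J*k_r))$, which is smooth at scale $r$. By (11) and (13),
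$$\int_I|J|\lesssim rm+\mathcal E(S_u)^{1/2}+L^{-10}.$$
Divide by $m\ge1$, square and sum. This proves (c), since $\sum_ur^2\lesssim\ell/w$. ∎

We next define cutoffs around the points that are not light. When heavy points exist,
$$|\delta_{\rm h}(\zeta)-\delta_{\rm h}(0)|\le|\zeta|^2/\sqrt\tau\le\delta_{\rm e}(\zeta)+R.$$
We distinguish two cases.

- **Case A: $\delta_{\rm h}(0)\le20R$.** Put $R_{\rm h}=30R$, and use no edge zone, so $\chi_{\rm e}=0$. Here $\delta_{\rm h}\ge30R$ implies $\delta_{\rm e}\ge9R$. The padded setting is always in this case, because $\sqrt\tau$ is heavy.
- **Case B: $\delta_{\rm h}(0)>20R$.** Put $R_{\rm h}=R_{\rm e}=3R$. Here $\tau=w$, and $\delta_{\rm e}\le10R$ implies $\delta_{\rm h}\ge9R$.

For each zone $\star\in\{{\rm h,e}\}$ in use, let $\Omega_\star=\{\delta_\star<R_\star+2R\}$. Let $\chi_\star$ be the indicator of $\{\delta_\star\le R_\star+R/2\}$, convolved with a radial mollifier of radius $w^{1/3}$. The zones are disjoint. Both distances are at least $3R$ on each shell $\{R_\star\le\delta_\star\le R_\star+R\}$, and also wherever $\chi_{\rm h}+\chi_{\rm e}<1$.

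The zone $\Omega_{\rm h}$ has height $O(R)$ and meets $\mathbb R$ in total length at most $w^{-22}$. The zone $\Omega_{\rm e}$ lies in $\{|\zeta|\le2.3\varrho\}$, where $\varrho=R^{1/2}w^{1/4}$.

**Lemma 4.5 (Holomorphic test functions).** *Let $\varphi$ be holomorphic on $\Omega_\star$, real on the real axis, and bounded by $1$. Then $|\int_{\mathbb R}J\chi_\star\varphi|$ is at most $w^{-12}$ for $\star={\rm h}$, and at most $w^{-0.22}$ for $\star={\rm e}$.*

*Proof.* The function $\Phi(u,v)=\int_0^v\operatorname{Re}\varphi(u+is)\,ds$ is harmonic on $\Omega_\star$, with $|\Phi|\le|v|$ and $|\nabla\Phi|\le1$. The restriction $\phi$ of $\chi_\star\varphi$ to $\mathbb R$ is smooth at scale $w^{1/3}$. Apply (12) to
$$\Psi=\omega(v/w^4)\,\mathsf T_\phi+\big(1-\omega(v/w^4)\big)\chi_\star\Phi.$$
Let $A$ and $H$ be the above bounds on the real length and the height of the zone. There are three regions.

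- The Laplacian is $O(L^{-20})$ for $v\le w^4$. The same holds for $v\le2w^4$ when $\delta_\star(u)\le R_\star$, because there $\chi_\star=1$ and $\mathsf T_\phi$ is the Taylor polynomial of $\Phi$ in $v$.
- In the rest of the strip $w^4\le v\le2w^4$, the Laplacian is $O(w^{-4})$ and vanishes unless $|u|$ is light. By (11) and (14), this part contributes $O(w\sqrt{\Lambda A})$.
- Above the strip, the Laplacian is $O(Hw^{-2/3})$ and is supported in the shell. This part of the shell lies in $\mathcal G$ by Lemma 4.3. It contributes $O(Hw^{-2/3}\sqrt{\Lambda AH})$.

Substituting $A$ and $H$ gives the two bounds. ∎

### 4.3 Interpolation

Let $\nu$ be a compactly supported measure of mass $d$ on $[0,\infty)$, with tail $F(t)=\nu((t,\infty))$. Cut $\nu$ from the right into probability measures $\pi_1,\dots,\pi_d$, so that
$$\pi_i((t,\infty))=\min\{1,(F(t)-i+1)_+\}.$$
Put $a_i=\int a\,d\pi_i$ and $P=P_F=\prod_ia_i$. For $F=F_\theta$ this equals $P_\theta$. Notation such as $P/a_i$ means that the factor is omitted. Each $\pi_i$ is either a point mass or supported on the closure of the interval $I_i=\{t:i-1<F(t)<i\}$.

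Fix a function $T$ on multisets with values in $[-1,1]$, viewed as a linear functional on $\mathcal A$. We have $a_i=1+\int\dot a(t)\,\pi_i((t,\infty))\,dt$. So along a segment of tails $F+sV$, the function $T(P)$ is Lipschitz in $s$, and for almost every $s$,
$$\frac d{ds}T(P)=\int_0^\infty V(t)G(t)\,dt,\qquad G(t)=T\big(\dot a(t)\,P/a_{i(t)}\big).\tag{15}$$
Here $i(t)$ is the index with $t\in I_{i(t)}$ for the current tail. It exists for almost every pair $(s,t)$ with $V(t)\ne0$.

*Proof of Theorem 4.1.* We compare $P_{F_0}$ with $P_{(F_0+F_1)/2}$. Exchanging the two vectors then gives the other half of the estimate.

**Step 1: The path.** Let $\nu_0,\nu_1$ be the counting measures of the two vectors. For each heavy $c$, remove mass $L^{1/4}$ proportionally from $\nu_0$ on $[c-w,c+w]$. Spread it uniformly over the interval
$$Z_c=\{t\ge0:\delta_c(t)\le R_{\rm h}+2R\},$$
whose length is at most $64R$. Let $J_*$ be the total change in the tail. It vanishes outside $Z=\bigcup_cZ_c$, and $\int|J_*|\le L^{1/4}w^{-22}$. Follow the three segments
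$$F_0\ \longrightarrow\ F_0+J_*\ \longrightarrow\ F_0+J_*+J/2\ \longrightarrow\ F_0+J/2.$$
Every measure on this path dominates $\nu_0/3$. On the middle segment the density on $Z$ is at least $L^{0.24}$, so
$$|I_i\cap Z|\le L^{-0.24}.\tag{16}$$

On the middle segment, $I_i\setminus Z$ lies between $\theta_i^0$ and $\theta_i^1$, because off $Z$ the tail lies between $F_0$ and $F_1$. By Lemma 4.4(a) and (16),
$$|I_i|\le2w\quad\text{whenever }\overline{I_i}\text{ comes within }10w\text{ of a light point.}\tag{17}$$

**Step 2: Hiding by heavy clusters.** At every point of the path, at least $Lw^{21}/3-2$ of the $\pi_i$ are supported within $w$ of each heavy $c$. So even after any three factors are omitted, $P$ contains three disjoint subproducts $A_1,A_2,A_3$, each with at least $L^{0.9}$ such factors for every heavy $c$.

Suppose $\delta_c(\zeta)\le40R$ and $|t-c|\le w$. Then $\|a(\zeta)\|_{a(t)}\le L^{0.001}$ by (2). Lemma 2.1 with $q_0=a(c)$ gives $\|(a(\zeta)-a(c))A_k\|\lesssim L^{-0.449}$. Cauchy's estimate on discs of radius $w^{1/3}$ yields
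$$\|\dot a(\zeta)A_k\|\le L^{-0.44}\qquad\text{whenever }\delta_{\rm h}(\zeta)\le39R.\tag{18}$$
In particular, $|G|\le L^{-0.44}$ on $Z$. By (15), the first and third segments change $T(P)$ by $O(L^{-0.16})$.

It remains to treat the middle segment $F_0+J_*+sJ$, $0\le s\le1/2$. We split $\int JG$ using $\chi_{\rm h}$, $1-\chi_{\rm h}-\chi_{\rm e}$ and $\chi_{\rm e}$.

**Step 3: The heavy zone.** In each component of $\Omega_{\rm h}$ that meets $(0,\infty)$, choose distinct indices $j,k$ with $\pi_j,\pi_k$ supported within $w$ of a heavy point of that component. On the component and its mirror image define
$$\varphi(\zeta)=T\Big(\dot a(\zeta)\Big[\frac P{a_j}+(a_j-a(\zeta))\frac P{a_ja_k}\Big]\Big).$$
This function is odd, holomorphic and real on $\mathbb R$. By (18), it is $O(L^{-0.44})$, as the next estimate shows.

Integrating (18) along vertical and real segments gives $\|(a(\zeta)-a(\zeta'))A_m\|\le L^{-0.41}$ for $m\le3$ and $\zeta,\zeta'$ in one component. Each of the factors $\dot a$ and $a_j-a$ can be paired with its own subproduct $A_m$, so the bounds multiply. Lemma 4.5 then gives $|\int_0^\infty J\chi_{\rm h}\varphi|\le L^{-0.4}$.

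To compare $G$ with $\varphi$, use the identity
$$\frac P{a_i}=\frac P{a_j}+(a_j-a_i)\frac P{a_ja_k}+(a_j-a_i)(a_k-a_i)\frac P{a_ia_ja_k},$$
in which the last term is absent if $i\in\{j,k\}$. For $t\in\operatorname{supp}\chi_{\rm h}$, (16) gives $|I_{i(t)}|\le L^{-0.24}$. Pairing factors with subproducts again,
$$|G(t)-\varphi(t)|\le L^{-0.44-0.44-0.24}+L^{-0.44-0.41-0.41}\le2L^{-1.12}.$$
Since $\int|J|\chi_{\rm h}\le dw^{-22}\le L^{1.023}$, the heavy zone contributes $O(L^{-0.09})$.

**Step 4: The light part.** On $(0,\infty)$, write $1-\chi_{\rm h}-\chi_{\rm e}=\sum_{u\in w\mathbb Z}\psi_u$, with $\psi_u$ smooth at scale $w$ and supported in $[u-w,u+w]$. Only light $u$ occur. By Lemma 4.4(a), $J\psi_u=0$ unless $u\in\mathcal U$.

For $u\in\mathcal U$, let $Q_u$ be the set of indices $i$ with $\pi_i$ supported in $[u-8w,u+8w]$. By (17), $|Q_u|\ge m_u/3$, and $i(t)\in Q_u$ for $|t-u|\le w$. Let $Y_i\sim a_i$ be independent and put
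$$\sigma_u^2=\operatorname{Var}\,\mathbb E[T\mid Y_i,\ i\in Q_u].$$
The sets $Q_u$ split into $17$ families of disjoint sets. Bessel's inequality gives $\sum_u\sigma_u^2\le17$.

By (2), $\|a(\zeta)-a_k\|_{a_k}\lesssim w$ for $k\in Q_u$ and $|\zeta-u|\le10w$. Hence $\|a_j-a_i\|_{a_k}\lesssim w$ for $i,j,k\in Q_u$. Cauchy's estimate also gives $\|a^{(m+1)}(t)\|_{a_k}\le C_mw^{-m}$ for $|t-u|\le w$.

Fix $j\in Q_u$ and let
$$\varphi_u(t)=T\big(\dot a(t)P/a_j\big)=\mathbb E\Big[T\cdot\frac{\dot a(t)}{a_j}(Y_j)\Big].$$
Since $\dot a(t)$ has total mass zero, $\psi_u\varphi_u$ is $\sigma_u$ times a function that is smooth at scale $w$. Lemma 4.4(b) gives
$$\sum_u\Big|\int J\psi_u\varphi_u\Big|\lesssim w^{3/2}\sqrt\Lambda.$$

If $i=i(t)$ equals $j$, then $G(t)=\varphi_u(t)$. Otherwise
$$G(t)-\varphi_u(t)=T\Big(\dot a(t)(a_j-a_i)\frac P{a_ia_j}\Big).$$
Split $Q_u\setminus\{i,j\}$ into two nearly equal halves. Apply Lemma 2.1 to $\dot a(t)$ with the first half and $q_0=a_i$. Apply it to $a_j-a_i$ with the second half and $q_0=a_j$. The expression becomes $\mathbb E[TH_1H_2]$, where $H_1H_2$ is a centered function of $(Y_k)_{k\in Q_u}$ with $L^2$-norm $O(w/m_u)$. Thus $|G-\varphi_u|\lesssim w\sigma_u/m_u$. By Lemma 4.4(c) and Cauchy–Schwarz,
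$$\sum_u\int|J\psi_u|\,|G-\varphi_u|\lesssim\sqrt{w\ell}.$$

**Step 5: The edge zone (Case B only).** For $|\zeta|\le3\varrho$ we have $\|a(\zeta)-1\|\lesssim\varrho^2$ and $\|\dot a(\zeta)\|\lesssim\varrho$. So $a(\zeta)$ has an inverse of norm at most $2$ in $\mathcal A$. The odd holomorphic function
$$\varphi(\zeta)=T\big(\dot a(\zeta)a(\zeta)^{-1}P\big)$$
is $O(\varrho)$. Lemma 4.5 gives $|\int_0^\infty J\chi_{\rm e}\varphi|\lesssim\varrho w^{-0.22}\le w^{0.029}$.

The point $t_1=3\varrho$ is light, and $Z$ does not meet $[0,t_1+w]$. Fix $t\in\operatorname{supp}\chi_{\rm e}$ and $i=i(t)$. Then
$$G(t)-\varphi(t)=T\big(a(t)^{-1}\dot a(t)(a(t)-a_i)\,P/a_i\big).$$
By (17), $\sup I_i<t_1$. Put $m(t)=(\nu_0+\nu_1)((t,t_1+w])$. The current measure gives this interval mass at least $s\,m(t)$. So at least $s\,m(t)-2$ indices $k<i$ have $\pi_k$ supported in $[\sup I_i,\,t_1+w]$.

For $0\le t'\le t''\le1$ with $t''>0$, (2) and Cauchy's estimate with radius $t''$ give $\|\dot a(t')\|_{a(t'')}\lesssim1$. For the indices $k$ just found, it follows that $\|\dot a(t)\|_{a_k}\lesssim1$ and $\|a(t)-a_i\|_{a_k}\lesssim\varrho$. Split these indices in half and apply Lemma 2.1 twice with $q_0=a(1)$. If there are fewer than two indices, use the norm of $\mathcal A$ directly. In both cases,
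$$|G(t)-\varphi(t)|\lesssim\frac{\varrho}{1+s\,m(t)}.$$
By Lemma 4.4(a), $|J(t_1)|\le m(t_1)$, and hence $|J(t)|\le m(t)$. Since $\int_0^{1/2}\frac{m}{1+sm}\,ds\le\log(1+m)\lesssim\ell$, this error integrates over $s$ and $t$ to $O(\varrho^2\ell)$.

All contributions are $o(w^{1/40})$, uniformly in $T$. Taking the supremum over $T$ and adding the symmetric estimate proves the theorem. ∎

## 5 Transfer Theorem for Symmetric Problems

**Theorem 5.1 (Poissonized transfer).** *Under the hypotheses of Theorem 3.2, weak Schur sampling on $\mathrm{Poi}(Ln)$ samples suffices to sample within distance $O(w^{1/40})$ of $P_{\sqrt x}$.*

*Proof.* Given $\lambda$, search over the nonnegative integer vectors $h'$ with $\sum_i h_i'=|\lambda|$ for one such that $\theta'=\sqrt{h'/L}$ is consistent. If there is none, choose arbitrarily. Output a sample from $P_{\theta'}$. With $\theta=\sqrt{h/L}$, Theorems 3.2 and 4.1 give
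$$\|\mathbb EP_{\theta'}-\mathbb EP_\theta\|\le2w^{1/20}+w^{1/40}.$$

By [KHJ05, Theorem 1], $D(\mathrm{Bin}(m,q)\,\|\,\mathrm{Poi}(mq))\le q^2/(1-q)$ for every $m$. So, given $h$, replacing all the counts $\mathrm{Poi}(h_i/L)$ by $\mathrm{Bin}(h_i,1/L)$ changes the law by $O(\sqrt d/L)$, by Pinsker's inequality. After averaging over $h$, the binomial counts are exactly independent $\mathrm{Poi}(x_i)$ variables. ∎

*Proof of Theorem 1.1.* Use the plain setting with $L=\lceil C'(d/\log d+\eta^{-C'})\rceil$, for a large constant $C'$. Then $d\le\gamma L\ell\le L/w$, so (6) holds for every spectrum and every intensity.

Apply Theorem 5.1 with intensity $n'=2n+8\log(4/\eta)$. A $\mathrm{Poi}(n')$ variable is less than $n$ with probability at most $\eta/4$. From a sorted histogram of at least $n$ draws, keeping $n$ draws uniformly at random gives exactly $\mathrm{Hist}_n(p)$. Abort if more than $2Ln'$ quantum samples are requested, which has probability at most $e^{-Ln'/3}$. The total error is at most $\eta$.

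For the lower bound, let $m=n/d\ge\log d$ and $B=8\sqrt{(\log d)/m}\le8$. Consider the problem of distinguishing the uniform spectrum from the spectrum with one entry $(1+B)/d$ and all other entries equal.

Classically, compare the largest count with $m+4\sqrt{m\log d}$. This test has error $o(1)$, by Bernstein's inequality and a union bound in the first case, and by Chebyshev's inequality in the second.

For the quantum problem, give the large eigenvalue a Haar-random eigenvector. Apply the one-direction encoding lemma [Wan26, Lemma 3.2] to the point masses at $0$ and $B$, which match in the zeroth moment. It bounds the trace distance between the averaged $N$-sample states by
$$\sqrt{\frac q{1-q}},\qquad\text{where }q=\frac{2NB^2}{(d-1)^2}<1.$$
So success probability $2/3$ requires $N=\Omega(d^2/B^2)=\Omega(nd/\log d)$. A simulator followed by the classical test would solve this problem. ∎

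*Proof of Corollary 1.2.* Classical samples are samples of a diagonal state, so $\mathsf S_c\le\mathsf S_q$.

For the other direction, amplify a classical algorithm to success probability $0.9$. After randomly permuting the labels and the order of the draws, it depends only on the sorted histogram. Run it on the output of Theorem 1.1 with $\eta=0.1$.

The testing problem in the preceding proof shows that the factor is optimal. The rank statement holds because the law of $\lambda$ depends only on the nonzero eigenvalues. ∎

*Proof of Theorem 1.3.* Use the padded setting with $k=L=\lceil C'n/\log^2n\rceil$ and $\kappa=L\tau/(2n)=\Theta(1/\log n)$. One sample of $\rho$ suffices to prepare $(1-\kappa)\rho\oplus\kappa I_k/k$. This state has spectrum $p^+$ and dimension $d+L\le L/w$.

The vector $x=2np^+$ has $L$ entries equal to $\tau$. For large $C'$,
$$\sum_i\min\{x_i/\tau,1\}\le2n/\tau\le\gamma L\ell.$$
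Apply Theorem 5.1 and remove the Poissonization as above. The cost is $O(Ln)=O(n^2/\log^2n)$. ∎

## 6 Applications

This section proves Theorem 1.4. Constants may depend on $\alpha$.

### 6.1 Von Neumann entropy and spectrum estimation

Consider an alphabet of size $2d$ and $\varepsilon\ge d^{-1/2}$. Shannon entropy can be estimated from $n=O(d/(\varepsilon\log d))$ samples [JVHW15, WY16]. The sorted distribution can be estimated from $n=O(d/(\varepsilon^2\log d))$ samples [HJW18].

If $n\ge d\log d$, apply Theorem 1.1. Otherwise apply Theorem 1.3, for which $k\le d$. The padding is removed as follows.

- For entropy, $H(p^+)$ equals $(1-\kappa)H(p)$ plus a known constant.
- For the spectrum, output the distribution whose padded version is closest to the estimate. Sorted $\ell^1$ distance is the $L^1$ distance between counting functions, so padding multiplies it by exactly $1-\kappa$.

The cost in both cases is (1). The matching lower bounds are [Wan26, Theorems 5.3 and 5.15].

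### 6.2 Tsallis entropy estimation

For $0<\alpha<1$ and $\varepsilon\ge d^{-1/2}$, the sum $\sum_ip_i^\alpha$ can be estimated to error $\varepsilon$ from $O((d/\varepsilon)^{1/\alpha}/\log d)$ samples [JVHW15]. Corollary 1.2 gives the upper bound.

The lower bound of [Wan26, Lemma 5.10] is
$$\Omega\Big(\frac{d^2}{h\log^2d\,\max\{1,h\log^2d\}}\Big),\qquad h=\Theta\big(\varepsilon^{1/\alpha}d^{1-1/\alpha}\big).$$
Here $h\log^2d=o(1)$, so the bounds match.

### 6.3 Rank estimation

If all nonzero probabilities are at least $1/(2d)$, the support size can be estimated to error $\varepsilon d$ from $n=O(d\log^2(1/\varepsilon)/\log d)$ samples [WY19]. The padding symbols have probability $\kappa/k=\Theta((\log n)/n)$. This is at least $1/(2d)$ when $\varepsilon\ge d^{-c}$ and $c$ is small. Apply Theorem 1.3 and subtract $k$ to get the upper bound.

For the lower bound, put $K=\lceil C\log d\rceil$ and $M=(4K/\log(1/\varepsilon))^2\ge4$. By Chebyshev's classical formula, the best degree-$K$ uniform approximation error of $1/t$ on $[1,M]$ is
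$$E=\frac12\Big(1-\frac1M\Big)\Big(\frac{\sqrt M-1}{\sqrt M+1}\Big)^K\ge\frac38\,\varepsilon^{3/4}\ge24\varepsilon.$$
By duality, there are two laws for a variable $X\in[1,M]$ with $K$ equal moments whose values of $\mathbb E[1/X]$ differ by $2E$. Let $Y=X$ with probability $1/(2X)$, and $Y=0$ otherwise. The two laws of $Y$ have mean $1/2$ and $K+1$ equal moments. Their values of $\Pr[Y>0]$ differ by $E$.

Apply the master theorem [Wan26, Theorem 4.2] with $\phi(t)=t+\mathbf 1_{t>0}$. Its conditions hold because $M=O(\log^2d)$ and $E\ge d^{-c}$. It gives two ensembles that require $\Omega(d^2/M^2)$ samples to distinguish. With probability $0.99$, their ranks lie in intervals at distance at least $Ed/8\ge3\varepsilon d$.

The spectra in these ensembles consist of $q=\lfloor d/4\rfloor$ independent values $Y_i/d$ and $d-q$ equal remaining values. With probability $1-o(1)$ we have $\sum_iY_i\le q$, and then every nonzero eigenvalue is at least $1/d$. So the promise holds, and the lower bound $\Omega(d^2\log^4(1/\varepsilon)/\log^4d)$ follows. ∎
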